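\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Irregularly random duality: linear programs with Cauchy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random duality reduces a large convex program with Gaussian constraints to a scalar min-max problem. Stojnic asked whether other classes of randomness have a theory of this kind. We construct one for linear programs whose constraint matrix has independent symmetric entries with Cauchy tails. For arbitrary bounded costs and right-hand sides, the min-max value of the Lagrangian at fixed primal and dual $\ell_1$ norms converges to a contour integral on an explicit complex curve. The limit is the same throughout the class. As an application we find the exact phase transition of $\ell_1$ minimization for these matrices. It differs sharply from the Donoho--Tanner curve: with $\alpha n$ measurements and small $\alpha$, the recoverable fraction of nonzero coordinates is asymptotic to $(\alpha/\pi)2^{-1/\alpha}$.
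\end{abstract}

\noindent\textbf{Index Terms: Linear constraints; duality; Cauchy matrices; phase transitions.}

\section{Introduction}

Consider the program
\begin{equation}\label{eq:start}
\min_x\ f(x)\qquad\text{subject to}\qquad Ax=0,\quad Bx\le 0,
\end{equation}
where $A\in\R^{m_1\times n}$ and $B\in\R^{m_2\times n}$ have i.i.d.\ entries, $m_1/n\to\alpha_1$ and $m_2/n\to\alpha_2$. For Gaussian entries, Stojnic \cite{Sto} combined Gordon's inequality \cite{Gor} with Lagrangian duality to compute the optimal value from a problem with a single random constraint. The method became the convex Gaussian min-max theorem \cite{TOH}. One of its predictions is the phase transition of $\ell_1$ minimization found by Donoho and Tanner \cite{Don,DT}.

Stojnic called the theory \emph{regularly} random, meaning that it should cover any randomness that looks Gaussian in high dimension. Much of this has since been confirmed \cite{BLM,OT,Proj}. His paper ends by asking whether other classes of randomness have theories of their own, and what these look like.

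We answer this for one class. Call a random variable $a$ \emph{Cauchy-type} if it is symmetric and
\begin{equation}\label{eq:class}
\lim_{t\to\infty} t\,P(|a|>t)=2/\pi .
\end{equation}
The constant is only a normalization. Examples are the standard Cauchy law and a suitable multiple of the reciprocal of a centered Gaussian or uniform variable. These variables have no mean. Nevertheless, linear programs built from them can be solved as explicitly as in the Gaussian case.

Theorem \ref{thm:main} gives the scalar dual for arbitrary bounded costs and right-hand sides. Theorem \ref{thm:lp} deduces the value of a linear program in standard form. Theorem \ref{thm:hom} solves \eqref{eq:start} for separable, convex, positively homogeneous $f$, a family that contains the worked examples of \cite{Sto}. Theorem \ref{thm:l1} shows that $\ell_1$ minimization recovers $\beta n$ nonzero coordinates from $\alpha n$ measurements if
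\begin{equation}\label{eq:ups}
\Upsilon(\alpha,\beta)=\im\int_1^{iy}(z+1)^{\frac{2-\beta}{2\alpha}}(z-1)^{\frac{\beta}{2\alpha}}\,dz,
\qquad y=\tan\frac{\pi(\alpha-\beta)}{2(1-\beta)},
\end{equation}
is positive, and fails if it is negative. We know of no earlier explicit $\ell_1$ threshold for i.i.d.\ entries outside the Gaussian class.

The proof uses no comparison inequality. A weighted sum of Cauchy variables depends on the weights only through their $\ell_1$ norm. This norm is linear on the positive orthant, so after fixing the primal and dual norms we still have a linear program, with equally many active rows and columns. Both counts can be computed from the derivatives of the optimal value in the two norms. Equating them gives a first-order partial differential equation, whose characteristics turn out to be holomorphic.

The closest earlier work is by Roberts \cite{Rob}. He found the exact joint law of the value and the support size of a zero-sum game with i.i.d.\ Cauchy payoffs. This is the case of exactly Cauchy entries with zero costs and right-hand sides, where the differential equation reduces to an equation for one number. For games with light tails see \cite{Jon,CM,Zhou}. Stable measurement matrices were proposed, with a different decoder, in \cite{LZ}. The link between the number of active constraints and the probability that a new constraint is violated is familiar from scenario optimization \cite{GC}. We obtain it by a change of Poisson intensity, as is done for stopping sets \cite{Zuy}. The use of characteristics for solutions that are only $C^1$ is classical \cite{Pli}, and Section \ref{sec:half} uses the inclusion--exclusion behind the theorems of Wendel and Cover \cite{Wen,Cov}.

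Section \ref{sec:core} constructs the dual. Section \ref{sec:more} treats programs in standard form, equality constraints and signed variables. Section \ref{sec:ex} solves \eqref{eq:start} and derives \eqref{eq:ups}. Section \ref{sec:conc} discusses the scope of the results.

\section{Random linearly constrained programs with Cauchy tails}\label{sec:core}

Let $A$ be an $m\times n$ matrix with i.i.d.\ Cauchy-type entries of a fixed law. Let $c\in[-K,K]^n$ and $b\in[-K,K]^m$ be deterministic. We assume that, as a size parameter $N$ tends to infinity,
\begin{equation}\label{eq:data}
\frac1N\sum_{j}\delta_{c_j}\to\mu,\qquad \frac1N\sum_i\delta_{b_i}\to\nu
\end{equation}
weakly, where $\mu$ and $\nu$ have total masses $M,M'\in(0,\infty)$. The object of interest is
\begin{equation}\label{eq:v}
v_N(p,q)=\min_{x\ge0,\ \1^Tx=p}\ \max_{u\ge0,\ \1^Tu=q}\ \big(u^TAx+c^Tx-b^Tu\big).
\end{equation}
The inner maximum equals $c^Tx+q\max_i(Ax-b)_i$. Hence $v_N$ is convex in $p$ and concave in $q$.

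For a finite convex-concave function $v$ on $(0,\infty)^2$, a \emph{subgradient} at $(p,q)$ is a pair $(-\lambda,\sigma)$ in the rectangle $\partial_pv\times\partial_qv$. We record it as the point
\begin{equation}\label{eq:zw}
(z,w)=(\lambda+iq,\ \sigma+ip)\in\HH^2,
\end{equation}
where $\HH$ is the open upper half-plane. The set of all these points is the \emph{graph} of $v$. We use the following standard facts \cite[\S\S35, 37]{Roc}. The graph is closed in $\HH^2$, subgradients are locally bounded, and any two satisfy
\begin{equation}\label{eq:mono}
(\lambda-\lambda')(p-p')+(\sigma-\sigma')(q-q')\le0 .
\end{equation}
A pointwise bounded sequence of such functions has a locally uniformly convergent subsequence. Along it, subgradients at a given point stay bounded and accumulate only at subgradients of the limit.

With the principal logarithm, put
\[
h_\mu(z)=\int\log(z+c)\,\mu(dc),\qquad h_\nu(w)=\int\log(w+b)\,\nu(db).
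\]
We will show that limits of $v_N$ satisfy the \emph{balance equation}
\begin{equation}\label{eq:bal}
\im h_\mu(z)=\im h_\nu(w),
\end{equation}
and then solve it. Below, ``with high probability'' means with probability tending to one. The letters $C$ and $\kappa$ denote large and small positive constants independent of $N$.

\subsection{Counting strategy}

In this subsection we work in a \emph{Poisson model}. The measures $\mu,\nu$ are finitely supported and the entries have a density. The number of columns with cost $c$ is Poisson with mean $N\mu(\{c\})$, the number of rows with right-hand side $b$ is Poisson with mean $N\nu(\{b\})$, and these numbers are independent. We discard the exponentially unlikely event that there are no rows or no columns.

Fix $p,q>0$. Up to the factor $pq$, \eqref{eq:v} is the matrix game with payoffs $a_{ij}+c_j/q-b_i/p$. For Lebesgue-almost every payoff matrix, the game and all its subgames have unique optimal strategies, and the two strategies have supports of equal size (see \cite{Jon} or \cite[Proposition 2.1]{CM}). Let $x,u$ be the optimizers in \eqref{eq:v}, with supports $J,I$. Then $|I|=|J|$ almost surely. Set
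\[
\lambda=-\min_j(A^Tu+c)_j,\qquad \sigma=\max_i(Ax-b)_i .
\]
We have $v_N(p',q)\ge-\lambda p'-b^Tu$ and $v_N(p,q')\le c^Tx+\sigma q'$, with equality at $p'=p$ and $q'=q$. So $(-\lambda,\sigma)$ is a subgradient. Let $(z_N,w_N)$ be the corresponding point \eqref{eq:zw}.

\paragraph{The number of active columns.}
Condition on the number of rows and their right-hand sides. The columns, each a pair $(a,c)$ of a vector of entries and a cost, form a Poisson process. Its intensity $\rho$ has mass $NM$. Call a nonempty finite set $L$ of columns a \emph{basis} if the optimal $x$ of the game restricted to $L$ uses every column of $L$. With $u_L,\lambda_L$ taken from that game, put
\[
V_L=\{(a,c):a^Tu_L+c<-\lambda_L\},\qquad \Lambda_L=\rho(V_L).
\]
By uniqueness of optimal strategies, $J$ is the only basis in the process for which $V_J$ contains no point of the process. The multivariate Mecke formula \cite[Theorem 4.4]{LP} therefore gives, for real $\theta$,
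\[
E\exp\big(\theta|J|-(e^\theta-1)\Lambda_J\big)
=\sum_{k\ge1}\frac{e^{\theta k}}{k!}\int 1\{L\text{ is a basis}\}\,\exp(-e^\theta\Lambda_L)\,\rho^{\otimes k}(dL).
\]
By the same formula, the right side is the probability that a Poisson process of intensity $e^\theta\rho$ is nonempty. So it is at most $1$. Since $\Lambda_J\le NM$, we get $E e^{\theta(|J|-\Lambda_J)}\le e^{\theta^2NM}$ for $|\theta|\le1$. Chernoff's bound yields
\begin{equation}\label{eq:count}
\frac{|J|}{N}-\int P_a\big(a^Tu+c<-\lambda\big)\,\mu(dc)\to0\quad\text{in probability},
\end{equation}
where $P_a$ refers to a fresh column $a$ only.

\paragraph{No weight is large.}
To evaluate the integral in \eqref{eq:count} we show that $\max_iu_i\le C/\log N$ with high probability. Condition on $m$ and $n$, which are of order $N$ with high probability.

With high probability at least $\kappa N$ rows have all their entries in $[-N,N]$. Given this set of rows, their entries are independent and symmetric, with variance $O(N)$. By Bernstein's inequality, with high probability every column sum over these rows is at least $-CN\log N$. Spreading $u$ evenly over them gives $v_N(p,q)\ge-C\log N$. Since $v_N=-\lambda p-b^Tu$, the optimal $u$ satisfies
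\begin{equation}\label{eq:crude}
(A^Tu)_j\ge-C\log N\qquad\text{for all }j.
\end{equation}
Now put
\[
J_i=\{j:\ -N\le a_{ij}\le-N^{0.9},\ \ |a_{lj}|\le N\text{ for all }l\ne i\}.
\]
With high probability, for all $i$ and all $l\ne i$,
\begin{equation}\label{eq:three}
|J_i|\le N^{0.2},\qquad \frac1N\sum_{j\in J_i}|a_{ij}|\ge\kappa\log N,\qquad \frac1N\sum_{j\in J_i}|a_{lj}|\le4 .
\end{equation}
Indeed, each of the three quantities is a sum over $j$ of independent variables in $[0,1]$.
\begin{itemize}
\item The first has mean $O(N^{0.1})$, and Chernoff's bound applies.
\item By \eqref{eq:class}, the second has mean of order $\log N$, and the second moments of its terms add up to $O(1)$. The lower tail bound for nonnegative summands shows that it is below half its mean with probability at most $e^{-\kappa\log^2N}$.
\item The third has mean $O(N^{-0.9}\log N)$. By Chernoff's bound it exceeds $4$ with probability $O(N^{-3})$.
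\end{itemize}
A union bound proves \eqref{eq:three}. Summing \eqref{eq:crude} over $j\in J_i$ gives
\[
-CN^{0.2}\log N\le-\kappa u_iN\log N+4Nq,
\]
which is the desired bound on $u_i$.

\paragraph{Equating the counts.}
By \eqref{eq:class}, the characteristic function of an entry is $1-|t|+o(|t|)$ as $t\to0$ \cite[Chapter XVII]{Fel}. Therefore the distribution function of $a^Tu/q$ tends uniformly to that of a standard Cauchy variable $X$ as $\max_iu_i\to0$. Also $\pi P(qX+c<-\lambda)=\arg(\lambda+c+iq)$. So \eqref{eq:count} says that $\pi|J|/N-\im h_\mu(z_N)\to0$. The substitution $(A,b,c,p,q)\mapsto(-A^T,c,b,q,p)$ exchanges the two players and gives $\pi|I|/N-\im h_\nu(w_N)\to0$. As $|I|=|J|$, the balance equation holds asymptotically.

Apply this with $b=0$, $c=0$ and $p=q=1$. Then $-\lambda=\sigma=\gamma_N$, the value of the game $A$. We find $M\arg(-\gamma_N+i)-M'\arg(\gamma_N+i)\to0$, that is,
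\begin{equation}\label{eq:gamma}
\gamma_N\to\gamma=\cot\frac{\pi M}{M+M'} .
\end{equation}
For Cauchy entries this is contained in \cite{Rob}. For general data, clearly $|v_N-\gamma_Npq|\le K(p+q)$.

Finally, let $c_*$ and $b_*$ be the smallest atoms of $\mu$ and $\nu$. Restrict the minimizer to the columns of cost $c_*$ and apply \eqref{eq:gamma} to that submatrix. This gives $v_N\le c_*p-b_*q+Cpq$ with high probability. Restricting the maximizer to the rows with right-hand side $b_*$ gives the matching lower bound. We collect these findings.

\begin{lemma}[Balance]\label{lem:bal}
In the Poisson model, $\im h_\mu(z_N)-\im h_\nu(w_N)\to0$ in probability for each fixed $(p,q)$. Also \eqref{eq:gamma} holds in probability, and with high probability, for all $p,q>0$,
\begin{equation}\label{eq:apriori}
|v_N-\gamma_Npq|\le K(p+q),\qquad |v_N-c_*p+b_*q|\le Cpq .
\end{equation}
\end{lemma}
\begin{proof}
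Each claim was established above.
\end{proof}

\subsection{Solving strategy}

This subsection is deterministic. Here $\mu$ and $\nu$ are any nonzero finite measures on $[-K,K]$.

\paragraph{A family of complex curves.}
We have $\im h_\mu'<0$ on $\HH$. So for $0<\phi<\pi M$ and $q>0$ there is exactly one $\lambda$ with $\im h_\mu(\lambda+iq)=\phi$. Along this level curve $\re h_\mu$ is strictly monotone, and it tends to $+\infty$ with $q$. Thus $h_\mu$ is injective on $\HH$, and its image meets each line $\im s=\phi$ in a half-line pointing to the right.

Let $Z=h_\mu^{-1}$. Near infinity, $e^{h_\mu(z)/M}=z+O(1)$ is holomorphic and real on the real axis. Hence $Z$ extends to a half-plane $\re s>s_0$ and is real for real $s$ there. Moreover $Z(s)\sim e^{s/M}$ and $Z'(s)\sim e^{s/M}/M$ as $\re s\to\infty$. The same holds for $W=h_\nu^{-1}$, with $M'$ in place of $M$.

The balance equation says that $(z,w)$ lies on one of the curves
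\[
\mathcal C_E=\{(z,w)\in\HH^2:\ h_\mu(z)-h_\nu(w)=E\},\qquad E\in\R .
\]
The map $s\mapsto(Z(s),W(s-E))$ parametrizes $\mathcal C_E$ by an open subset of the strip $0<\im s<\pi\min(M,M')$. This subset contains the far right part of the strip, and its horizontal sections are half-lines, so it is simply connected. Define
\begin{equation}\label{eq:RT}
R(z,w)=\int^{(z,w)}\frac{dz}{h_\nu'(w)},\qquad T(z,w)=\int^{(z,w)}w\,dz,
\end{equation}
integrating along $\mathcal C_E$ from a large real value of $s$. In the parameter $s$ the integrands are $Z'(s)W'(s-E)$ and $Z'(s)W(s-E)$. Both are real for large real $s$, so $\im R$ and $\im T$ do not depend on the starting point. Put
\begin{equation}\label{eq:Sigma}
\Sigma=\{(z,w)\in\HH^2:\ \im h_\mu(z)=\im h_\nu(w),\ \ \im R(z,w)=0\}.
\end{equation}

\paragraph{A flow.}
Consider on $\HH^2$ the system
\begin{equation}\label{eq:flow}
\dot z=-h_\nu'(w),\qquad \dot w=-h_\mu'(z).
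\end{equation}
It preserves each $\mathcal C_E$ and has $\dot R=-1$, so it preserves $\Sigma$. Both imaginary parts increase. Since $|h_\mu'(z)|\le M/\im z$, and similarly for $h_\nu'$, trajectories exist for all positive times.

We claim that \emph{$\Sigma\cap\mathcal C_E$ contains at most one maximal trajectory}. Along such a trajectory $R$ is real and tends to $-\infty$. If $\re s$ were bounded along a sequence of times tending to infinity, the corresponding points would lie in a compact part of $\mathcal C_E$, where $R$ is bounded. Hence $\re s\to\infty$.

Put $k=1/M+1/M'$. As $\re s\to\infty$ in the strip, $R\sim\kappa e^{ks}$ for some $\kappa>0$, and $R'/R\to k$. Since $0<k\im s<2\pi$ and $R$ is eventually negative, $\im s\to\pi/k$. On a narrow half-strip around this line, far to the right, $\log R$ has derivative close to $k$, so $R$ is injective there. Any two of the trajectories end up in this half-strip and take all large negative values of $R$. So they meet, and therefore coincide.

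\paragraph{Balanced functions.}
Call a finite convex-concave function $v$ \emph{balanced} if, at a dense set of points $(p,q)$, some subgradient satisfies \eqref{eq:bal}.

\emph{A balanced function is $C^1$ and satisfies \eqref{eq:bal} everywhere.} To see this, approach any $(p,q)$ through the dense set, asymptotically along one of the four diagonal directions. By \eqref{eq:mono}, the chosen subgradients converge to the corresponding corner of the rectangle of subgradients at $(p,q)$. So all four corners satisfy \eqref{eq:bal}. The left side of \eqref{eq:bal} is strictly monotone in $\lambda$ and the right side in $\sigma$, so the rectangle is a point. The partial derivatives are continuous because the graph is closed.

\emph{The graph of a balanced function is a union of maximal trajectories of \eqref{eq:flow}.} Put $D_\epsilon(p,q)=(v(p,q+\epsilon)-v(p,q))/\epsilon$. Subtracting \eqref{eq:bal} at $(p,q)$ from \eqref{eq:bal} at $(p,q+\epsilon)$ gives
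\[
F_\epsilon\,\partial_pD_\epsilon+G_\epsilon\,\partial_qD_\epsilon=H_\epsilon .
\]
The coefficients are continuous functions of $(p,q)$. As $\epsilon\to0$ they converge locally uniformly to
\[
F=-\im h_\mu'(z),\qquad G=-\im h_\nu'(w),\qquad H=-\re h_\mu'(z).
\]
By Peano's theorem, $(\dot p,\dot q)=(F_\epsilon,G_\epsilon)$ has a solution through any given point, on a two-sided time interval independent of small $\epsilon$. Along it $\dot D_\epsilon=H_\epsilon$. The Arzel\`a--Ascoli theorem gives a limiting curve with $(\dot p,\dot q,\dot\sigma)=(F,G,H)$. In other words, $\dot w=-h_\mu'(z)$ and $\im\dot z=-\im h_\nu'(w)$.

By \eqref{eq:bal}, $\lambda$ is a smooth function of $(p,q,\sigma)$. Differentiating \eqref{eq:bal} along the curve gives $\im\big(h_\mu'(z)(\dot z+h_\nu'(w))\big)=0$. The second factor is real and the first is not, so $\dot z=-h_\nu'(w)$. The graph is thus locally invariant in both time directions. As it is closed, the claim follows. Along a trajectory we also have
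\begin{equation}\label{eq:action}
\frac{d}{dt}(v+p\lambda)=\sigma\dot q+p\dot\lambda=\im(w\dot z)=\frac d{dt}\im T .
\end{equation}

\paragraph{The dual function.}
Call a finite convex-concave function $v$ a \emph{dual function} of $(\mu,\nu)$ if its graph lies in $\Sigma$, if $v=\im T-p\re z$ at every point of its graph, and if
\begin{equation}\label{eq:growth}
|v|\le C(pq+p+q).
\end{equation}
Such a function is balanced. We need three properties.

(a) \emph{Uniqueness.} On the graph, $E=\re h_\mu(z)-\re h_\nu(w)$ is a continuous function of $(p,q)$. Take $p=1$ and $q\to\infty$. By concavity and \eqref{eq:growth}, $\sigma$ stays bounded, so $E\to+\infty$. In the same way $E\to-\infty$ when $q=1$ and $p\to\infty$. Thus the graph meets every $\mathcal C_E$. It consists of maximal trajectories, and $\Sigma\cap\mathcal C_E$ contains at most one. So the graph is all of $\Sigma$, and $v$ is determined.

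(b) \emph{Stability.} Let $(\mu_l,\nu_l)\to(\mu,\nu)$ weakly, with supports in a fixed interval $[-K',K']$. Suppose that $(\mu_l,\nu_l)$ has a dual function $S_l$, with the same constant in \eqref{eq:growth} for all $l$. Any subsequential limit $v$ of the $S_l$ is balanced for $(\mu,\nu)$. It is therefore $C^1$, and the gradients converge along the subsequence.

The functions $h_{\mu_l}$ are injective on the plane slit along $(-\infty,K']$, and converge to $h_\mu$ locally uniformly there. By Hurwitz's theorem their inverses converge uniformly near any fixed path of integration. The same holds for $h_{\nu_l}$. So $\im R$ and $\im T$ pass to the limit, and $v$ is a dual function. By (a), the whole sequence converges.

(c) \emph{Identification.} Let $\mu,\nu$ be finitely supported. Let $v$ be balanced, with $|v-c_*p+b_*q|\le Cpq$. We show that $v$ is a dual function. Replacing $v$ by $v-c_*p+b_*q$ and translating $z,w,\mu,\nu$ accordingly, we may assume $c_*=b_*=0$. Convexity and concavity then give $|\lambda|\le3Cq$ and $|\sigma|\le3Cp$.

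Follow a trajectory in the graph backwards. Then $p$ and $q$ decrease to limits $p_0$ and $q_0$. These are not both positive. Otherwise the trajectory would stay in a compact subset of $\HH^2$ for all negative times, with $\dot p$ bounded away from zero. If $q_0=0$, then $z\to0$ and $\re h_\mu(z)\to-\infty$, because of the atom at $0$. Since $E$ is constant, $\re h_\nu(w)\to-\infty$ too, and this forces $p_0=0$. The argument is symmetric, so $(z,w)\to(0,0)$ and $\re s\to-\infty$.

Near $0$, $h_\mu(z)-\mu(\{0\})\log z$ is holomorphic, and real for real $z$. So the branch of $Z$ near $z=0$ is a power series in $e^{s/\mu(\{0\})}$ without constant term. The same holds for $W$. The integrands in \eqref{eq:RT} are now real on the whole real $s$-axis. We may integrate along that axis and then along a vertical segment of bounded length, on which the integrands tend to zero. Hence $\im R\to0$ and $\im T\to0$ backwards along the trajectory.

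Since $\im R$ is constant along the trajectory, it vanishes. Since $v+p\lambda\to0$, \eqref{eq:action} gives $v+p\lambda=\im T$. The bound \eqref{eq:growth} is part of the hypothesis.

\begin{lemma}[The dual function]\label{lem:dual}
A pair $(\mu,\nu)$ has at most one dual function. It is $C^1$ and its graph is $\Sigma$. Dual functions are stable in the sense of (b). If $\mu,\nu$ are finitely supported, every balanced $v$ with $|v-c_*p+b_*q|\le Cpq$ is the dual function.
\end{lemma}
\begin{proof}
These are statements (a), (b) and (c).
\end{proof}

\subsection{The random dual}

Consider first the Poisson model, with all $N$ realized on one probability space. Any subsequence has a further subsequence along which, almost surely, the convergences in Lemma \ref{lem:bal} hold at all rational $(p,q)$ and \eqref{eq:apriori} holds eventually. Along it, every limit point of $v_N$ is balanced and satisfies the hypothesis of (c). By Lemma \ref{lem:dual}, the dual function $S$ exists and $v_N\to S$ in probability. Moreover
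\begin{equation}\label{eq:Sbound}
|S-\gamma pq|\le K(p+q).
\end{equation}
Finitely supported measures are weakly dense. So by (b), every pair $(\mu,\nu)$ has a dual function, and it satisfies \eqref{eq:Sbound}.

The assumption of a density can be dropped. Adding independent uniform variables on $[-\epsilon,\epsilon]$ to the entries preserves symmetry and \eqref{eq:class}, and it changes $v_N$ by at most $\epsilon pq$.

Now let the data be as in \eqref{eq:data}. The value $v_N$ can only decrease when we lower $c$, raise $b$, add columns or delete rows. Take a grid of mesh $\epsilon$ that avoids the atoms of $\mu$ and $\nu$. Round $c$ down and $b$ up to the grid, and let $\mu^\epsilon,\nu^\epsilon$ be the resulting limit measures. Consider the Poisson model whose row measure is $(1-\epsilon)\nu^\epsilon$, and whose column measure is $\mu^\epsilon$ plus a mass $\epsilon^2$ at each grid point of $[-K-\epsilon,K]$.

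With high probability this model has, of each type, at least as many columns and at most as many rows as the rounded problem. Sharing the common entries, we see that its value is at most $v_N$. Exchanging the roles of rows and columns gives a Poisson model whose value is at least $v_N$. As $\epsilon\to0$, the dual functions of both models tend to $S$ by (b). So $v_N\to S$ in probability at each point. By convex-concavity the convergence is locally uniform. This proves the main result.

\begin{theorem}[The Cauchy random dual]\label{thm:main}
Let $A$ have i.i.d.\ Cauchy-type entries, and let $b,c$ be bounded and satisfy \eqref{eq:data}. For all $p,q>0$, the set $\Sigma$ in \eqref{eq:Sigma} contains exactly one point $(z,w)$ with $\im z=q$ and $\im w=p$. Define
\begin{equation}\label{eq:S}
S(p,q)=\im\int^{(z,w)}w\,dz-p\re z .
\end{equation}
Then $v_N\to S$ in probability, locally uniformly on $(0,\infty)^2$. The function $S$ is convex in $p$, concave in $q$, and $C^1$ with gradient $(-\re z,\re w)$. It satisfies \eqref{eq:Sbound}, and depends continuously on $(\mu,\nu)$ among nonzero measures supported in a fixed interval.
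\end{theorem}
\begin{proof}
Convergence and \eqref{eq:Sbound} were shown above. The rest is Lemma \ref{lem:dual}.
\end{proof}

Thus $S(p,q)$ is found by solving two real equations for $\re z$ and $\re w$, and evaluating one integral. It plays the part of the scalar min-max objective of the Gaussian theory, with $\ell_1$ norms in place of $\ell_2$ norms.

\section{More sophisticated optimization programs}\label{sec:more}

\subsection{Non-homogeneous linear constraints}

We now release the two norms and consider
\begin{equation}\label{eq:lp}
\min_x\ c^Tx\qquad\text{subject to}\qquad Ax\le b,\quad x\ge0 .
\end{equation}
By the minimax theorem, its value is $\inf_{p\ge0}\sup_{q\ge0}v_N(p,q)$.

The critical points of $S$ correspond to the points of $\Sigma$ with both coordinates purely imaginary. Suppose that they form a nonempty compact subset of $(0,\infty)^2$. Choose a compact rectangle in $(0,\infty)^2$ that contains this set in its interior. The saddle points of $S$ on the rectangle form a convex set, whose members in the interior of the rectangle are exactly the critical points. So none lies on the boundary.

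By uniform convergence, with high probability $v_N$ has a saddle point on the rectangle, and it lies in the interior. By convex-concavity it is then a saddle point on all of $[0,\infty)^2$. The value of $v_N$ there converges to the saddle value of $S$.

\begin{theorem}[Linear programs]\label{thm:lp}
In the setting of Theorem \ref{thm:main}, suppose that the points of $\Sigma$ of the form $(iq,ip)$ form a nonempty compact set. Then \eqref{eq:lp} is feasible and bounded with high probability. Its value converges in probability to $\im\int^{(iq,ip)}w\,dz$, where $(iq,ip)$ is any one of these points.
\end{theorem}
\begin{proof}
Combine the preceding argument with \eqref{eq:S}, where now $\re z=0$.
\end{proof}

\subsection{Equality constraints and signed variables}\label{sec:half}

In \cite{Sto} the constraints of \eqref{eq:start} enter only through $m_1+m_2/2$. This has an explanation that needs only symmetry.

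Let $\mathcal K$ be a convex set and let $l\le r$. The image of $\mathcal K$ under $y\mapsto a^Ty$ is an interval. A nonempty interval meets at least one of $[l,\infty)$ and $(-\infty,r]$, and it meets both exactly when it meets $[l,r]$. If the random vector $a$ has the same law as $-a$, taking expectations gives
\begin{multline}\label{eq:half}
P(\exists y\in\mathcal K:a^Ty\ge l)+P(\exists y\in\mathcal K:a^Ty\ge-r)\\
=1\{\mathcal K\ne\emptyset\}+P(\exists y\in\mathcal K:l\le a^Ty\le r).
\end{multline}

\begin{lemma}[Two-sided constraints]\label{lem:half}
Consider finitely many linear constraints on a convex set, with independent symmetric coefficient vectors. Suppose that a constraint $l\le a^Ty\le r$ is included with probability $1/2$, independently of everything else. Replace it by $a^Ty\ge l$ or by $a^Ty\ge-r$, chosen by a fair coin. This does not change the probability of feasibility.
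\end{lemma}
\begin{proof}
Condition on the other constraints and apply \eqref{eq:half}.
\end{proof}

For $l=r=0$, the lemma says that $L$ homogeneous inequalities act exactly like a $\mathrm{Binomial}(L,1/2)$ number of equalities. Applied to a dual program, it trades signed variables for nonnegative ones.

\section{An example: homogeneous $f$ with an $\ell_1$ bounding constraint}\label{sec:ex}

We first specialize Theorem \ref{thm:main} to $b=0$. Write $\nu=2\alpha\delta_0$ and assume $0<2\alpha<M$. Put
\begin{equation}\label{eq:G}
G(z)=\exp\frac{h_\mu(z)}{2\alpha},\qquad \arg G=\frac{\im h_\mu}{2\alpha},\qquad \Phi(z)=\im\int_K^zG(t)\,dt .
\end{equation}
On $\mathcal C_E$ we have $w=e^{-E/(2\alpha)}G(z)$ and $\arg G<\pi$. So $\im R$ and $\im T$ are both positive multiples of $\Phi(z)$. Theorem \ref{thm:main} therefore gives $S(p,q)=p\,\psi(q)$, where $\psi(q)$ is the unique real number with
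\begin{equation}\label{eq:psi}
\Phi(-\psi(q)+iq)=0,\qquad \arg G(-\psi(q)+iq)<\pi .
\end{equation}
The function $\psi$ is concave. By \eqref{eq:Sbound}, $\psi(0+)$ is finite and $\psi(q)/q\to\gamma<0$ as $q\to\infty$. Let
\[
\psi^*(\mu,\alpha)=\sup_{q>0}\psi(q).
\]

If concave functions converge to $\psi$ on $(0,\infty)$, their suprema converge to $\psi^*$. Large $q$ cause no difficulty, since $\psi\to-\infty$. On $[0,\eta]$, a concave function $g$ is at most $g(\eta)+|g(\eta)-g(2\eta)|$, which handles small $q$. Consequently $\psi^*$ is continuous in $(\mu,\alpha)$, and
\begin{equation}\label{eq:sup}
\sup_{q\ge0}v_N(1,q)\to\psi^*\qquad\text{in probability}.
\end{equation}

We return to \eqref{eq:start}, with i.i.d.\ Cauchy-type entries in $A$ and $B$. Let $f(x)=\sum_jf_j(x_j)$, where each $f_j:\R\to\R$ is convex and positively homogeneous of degree one, with $|f_j(\pm1)|\le K$. Assume that
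\begin{equation}\label{eq:slopes}
\frac1n\sum_j\big(\delta_{f_j(1)}+\delta_{f_j(-1)}\big)\to\mu,\qquad \alpha=\alpha_1+\frac{\alpha_2}2\in(0,1).
\end{equation}
Here $N=n$ and $M=2$. A bounding constraint is needed, and we take the $\ell_1$ ball:
\begin{equation}\label{eq:xi}
\xi_n=\min\{f(x):\ Ax=0,\ Bx\le0,\ \|x\|_1\le1\}\le0 .
\end{equation}

Suppose first that the $f_j$ come from a fixed finite family. Passing to a subsequence, we may assume that the proportion of each type converges. Fix $t\ge0$ and a small $\epsilon>0$. We bound $P(\xi_n\ge-t)$ from both sides, in two steps.

\emph{Rows.} The event $\xi_n<-t$ says that the row constraints are feasible on the convex set $\{f<-t,\ \|x\|_1\le1\}$. Its probability decreases with $m_1$. Put $L_\pm=\max(0,2m_1\pm\lceil\epsilon n\rceil)$. With high probability a $\mathrm{Binomial}(L_+,1/2)$ variable is at least $m_1$, and a $\mathrm{Binomial}(L_-,1/2)$ variable is at most $m_1$. By Lemma \ref{lem:half}, up to $o(1)$, the probability $P(\xi_n\ge-t)$ lies between the same probabilities for the programs with no equalities and $m_2+L_\pm$ inequalities.

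\emph{Columns.} For a program with inequalities $Bx\le0$ only, linear programming duality shows that $\xi_n\ge-t$ if and only if some $u\ge0$ satisfies
\[
-f_j(1)-t\le(B^Tu)_j\le f_j(-1)+t\qquad\text{for all }j .
\]
Convexity of $f_j$ makes these intervals nonempty. Apply the same comparison to each type of column. A type that occurs $n'$ times is replaced by $\max(0,2n'\pm\lceil\epsilon n\rceil)$ constraints $(B^Tu)_j+c_j\ge-t$. Each cost $c_j$ is chosen by a fair coin from the two numbers $f_j(\pm1)$ of that type.

The resulting system is feasible if and only if $\sup_{q\ge0}v_N(1,q)\ge-t$, for the matrix $B$, these costs and $b=0$. Condition on the coins and apply \eqref{eq:sup}. The limiting cost measure and row ratio tend to $\mu$ and $2\alpha$ as $\epsilon\to0$. By continuity of $\psi^*$,
\[
P(\xi_n\ge-t)\to
\begin{cases}1,&\psi^*(\mu,\alpha)>-t,\\ 0,&\psi^*(\mu,\alpha)<-t.\end{cases}
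\]
For general $f_j$, round the numbers $f_j(\pm1)$ up to a grid of mesh $\epsilon$. This preserves convexity and changes $\xi_n$ by at most $\epsilon$. We have proved the following.

\begin{theorem}[Homogeneous objectives]\label{thm:hom}
Under \eqref{eq:slopes}, the value \eqref{eq:xi} converges in probability to
\[
\min\Big(0,\ \sup_{q>0}\psi(q)\Big),
\]
with $\psi$ given by \eqref{eq:G} and \eqref{eq:psi}. If the $f_j$ come from a fixed finite family and $\psi^*>0$, then $\xi_n=0$ with high probability.
\end{theorem}
\begin{proof}
The first claim follows from the last display, the rounding and the continuity of $\psi^*$. For the second, take $t=0$.
\end{proof}

\subsection{Purely linear $f$}

For $f(x)=\sum_jx_j$ we have $\mu=\delta_1+\delta_{-1}$ and $G(z)=(z^2-1)^{1/(2\alpha)}$. At $\alpha=1/2$, equation \eqref{eq:psi} reads $\im(z^3/3-z)=0$ with $\re z>0$, so
\[
\psi(q)=-\sqrt{1+q^2/3}.
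\]
Hence $\xi_n\to-1$. Taking $p=q=1$ gives a second statement. In an $N\times2N$ game with Cauchy-type payoffs, add $1$ to half of the minimizer's columns and subtract $1$ from the rest. The value then tends to $-2/\sqrt3$, compared with $-1/\sqrt3$ for the unmodified game.

\subsection{The $\ell_1$ recovery threshold}

Let $A$ be $m\times n$, and let $x^0$ be a deterministic vector with support $\mathcal S$ of size $k$. Assume $m/n\to\alpha$ and $k/n\to\beta$, with $0<\beta<\alpha<1$. We ask whether $x^0$ is the unique solution of
\begin{equation}\label{eq:bp}
\min_x\ \|x\|_1\qquad\text{subject to}\qquad Ax=Ax^0 .
\end{equation}
The columns of $A$ are symmetric, so we may assume $x^0\ge0$. The directional derivative of $\|\cdot\|_1$ at $x^0$ is
\[
f(x)=\sum_{j\notin\mathcal S}|x_j|+\sum_{j\in\mathcal S}x_j .
\]
Here $\mu=(2-\beta)\delta_1+\beta\delta_{-1}$. So $G$ is the integrand in \eqref{eq:ups}, and $\Upsilon=\Phi(iy)$.

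If $\psi^*<0$, Theorem \ref{thm:hom} gives with high probability some $x\in\ker A$ with $f(x)<0$. Then $x^0$ does not solve \eqref{eq:bp}.

If $\psi^*>0$, this remains true when the terms $|x_j|$ in $f$ are multiplied by some $\tau<1$ close to $1$. Theorem \ref{thm:hom} then gives, with high probability,
\[
f(x)\ge(1-\tau)\sum_{j\notin\mathcal S}|x_j|\qquad\text{on }\ker A .
\]
The columns indexed by $\mathcal S$ are linearly independent with high probability. Indeed, a column falls in a given subspace of codimension $d$ with probability at most $r^d$, where $r=\max_tP(a=t)<1$, and $m-k$ is of order $n$. So $f>0$ on $\ker A\setminus\{0\}$, and $x^0$ is the unique solution.

It remains to find the sign of $\psi^*$. The region $\mathcal D=\{z\in\HH:\arg G<\pi\}$ meets each line $\im z=q$ in a half-line pointing to the right, or in the whole line. There $\partial_\lambda\Phi=\im G>0$, and $\Phi$ vanishes at $\lambda=-\psi(q)$. So $\psi(q)<0$ if $iq\notin\mathcal D$, and otherwise $\psi(q)$ has the sign of $\Phi(iq)$.

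On the imaginary axis,
\[
\frac d{dq}\Phi(iq)=\re G(iq),\qquad \arg G(iq)=\frac{\pi\beta}{2\alpha}+\frac{1-\beta}{\alpha}\arctan q .
\]
The argument increases with $q$ and equals $\pi/2$ at $q=y$. So, within $\mathcal D$, $\Phi(iq)$ is largest at $q=y$. Finally, $\psi(0+)=-1$ by \eqref{eq:apriori}, and $\psi(q)\to-\infty$ as $q\to\infty$. Therefore $\psi^*$ and $\Upsilon$ have the same sign, and they vanish together.

Integrating from $1$ to $0$ and then from $0$ to $iy$ gives the real form
\begin{multline}\label{eq:real}
\Upsilon=\int_0^y(1+t^2)^{\frac1{2\alpha}}\cos\Big(\frac{\pi\beta}{2\alpha}+\frac{1-\beta}\alpha\arctan t\Big)dt\\
-\sin\Big(\frac{\pi\beta}{2\alpha}\Big)\int_0^1(1+t)^{\frac{2-\beta}{2\alpha}}(1-t)^{\frac\beta{2\alpha}}\,dt .
\end{multline}
This is analytic in $\beta\in(0,\alpha)$, positive near $\beta=0$, and negative near $\beta=\alpha$. Raising $\beta$ lowers the costs, so $\psi^*$ is nonincreasing in $\beta$. The zeros of $\Upsilon$ thus form an interval, and by analyticity it is a single point $\beta_*(\alpha)$.

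Now let $\alpha\to0$. The first integral in \eqref{eq:real} is $O(\alpha)$, because $y\le\tan(\pi\alpha/2)$. The second is at least $\kappa\alpha^{3/2}2^{1/\alpha}$, as one sees by keeping only $t\in[1-\alpha,1]$. Hence $\beta_*$ is exponentially small in $1/\alpha$. At $\beta=\beta_*$ the first integral is then asymptotic to $\alpha$, and the second to $2\alpha\,2^{1/\alpha}$. So $\alpha\sim\pi\beta_*2^{1/\alpha}$.

\begin{theorem}[The Cauchy phase transition]\label{thm:l1}
Let $A$ have i.i.d.\ Cauchy-type entries, and let $0<\beta<\alpha<1$. The function $\Upsilon(\alpha,\cdot)$ in \eqref{eq:ups} has exactly one zero $\beta_*(\alpha)$ in $(0,\alpha)$.
\begin{enumerate}
\item If $\beta<\beta_*(\alpha)$, then $\Upsilon>0$, and $x^0$ is the unique solution of \eqref{eq:bp} with high probability.
\item If $\beta>\beta_*(\alpha)$, then $\Upsilon<0$, and with high probability $x^0$ is not a solution of \eqref{eq:bp}.
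\end{enumerate}
Moreover, $\beta_*(\alpha)\sim(\alpha/\pi)\,2^{-1/\alpha}$ as $\alpha\to0$.
\end{theorem}
\begin{proof}
Recovery is decided by the sign of $\psi^*$, which is the sign of $\Upsilon$. The statements about $\beta_*$ were derived from \eqref{eq:real}.
\end{proof}

For a small fixed fraction $k/n$, Gaussian matrices need about $2k\log(n/k)$ measurements \cite{DT}. Cauchy-type matrices need about $n/\log_2(n/k)$.

\subsubsection{Numerical example}

The table compares approximate roots of \eqref{eq:real} with the Gaussian weak threshold of \cite{Don,DT}. The entries are evaluations of the two formulas, not simulations.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\alpha=m/n$ & $0.25$ & $0.5$ & $0.75$\\ \hline
critical $k/n$, Cauchy-type entries & $0.007$ & $0.08$ & $0.28$\\ \hline
critical $k/n$, Gaussian entries & $0.067$ & $0.19$ & $0.40$\\ \hline
\end{tabular}
\end{center}

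\section{Conclusion}\label{sec:conc}

Matrices with Cauchy tails have a random duality of their own. As in the Gaussian case, the dual is a convex-concave function of two norms, it is universal within its class, and an inequality counts as half an equality. Its form is new: it is the integral \eqref{eq:S} on a complex curve built from the costs and the right-hand sides.

The theory is narrower than the Gaussian one in several respects. It treats bounded data and objectives that are linear on each orthant. We prove no rate of convergence, and no counterpart of Gordon's lower bound for nonconvex objectives. The counting argument is also special to tail index one. For other stable laws the relevant norm is not linear on the orthant, and we do not know whether the dual has a closed form.

\end{document}
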